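# Weighted smoothing splines: inconsistency and the exact exponent of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies and Meise fit a cubic smoothing spline with local weights, and double the weights on every interval where the residuals fail a multiresolution test. We study this procedure for Gaussian noise, $n=2^k$ equidistant points, dyadic intervals and a small non-random starting weight. We show that it is inconsistent: for some fixed $C^2$ functions, along a subsequence of sample sizes, it reproduces the data to within $1/n$ at all but $o(n)$ points. Davies and Meise prove convergence for a modification which returns the smoother of this fit and a fit with constant weights. We show that its exact exponent in the supremum norm is $3/8$. The rate $(\log n/n)^{3/8}$ holds for every $C^2$ function, and for some $C^2$ functions no rate $n^{-\alpha}$ with $\alpha>3/8$ holds. Both failures are generic, in the sense of Baire, among $C^2$ functions whose second derivative vanishes at the endpoints.

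*Keywords:* Inconsistency; Lower bounds; Multiresolution; Smoothing splines

## 1 Contents

Section 2 describes the two estimators, what is known about them and what is proved here. Section 3 contains estimates for splines with given weights. In Section 4 we construct small smooth perturbations of a signal which dictate the weights chosen by the procedure. Section 5 gives an example in which the noise then concentrates weight near a single point. The three theorems are stated and proved in Section 6.

## 2 Non-parametric regression

### 2.1 Approximation and weighted splines

The data are
$$Y(t_i)=f(t_i)+\sigma Z(t_i),\qquad t_i=i/n,\quad i=1,\dots,n,$$
with independent standard Gaussian $Z(t_i)$ and $\sigma>0$. Throughout, $n$ is a power of two. A dyadic interval is an interval $(j2^{-k},(j+1)2^{-k}]\subset(0,1]$ of length at least $1/n$. Let $\nu$ put mass $1/n$ at each $t_i$, let $|I|$ denote length, fix $\tau>2$ and set
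$$[r]_I=|I|^{-1/2}\int_I r\,d\nu,\qquad \Lambda=\log n,\qquad \varepsilon=\sqrt{\tau\Lambda/n}.$$
A function $g$ *violates* the dyadic interval $I$ if
$$|[Y-g]_I|>\sigma_n\varepsilon,\qquad \sigma_n=\frac{\operatorname{median}_i|Y(t_{i+1})-Y(t_i)|}{\sqrt2\,\Phi^{-1}(3/4)}.\tag{1}$$
It is *adequate* if it violates none. The weighted smoothing spline minimizes
$$\sum_{i=1}^n\lambda_i(Y(t_i)-g(t_i))^2+R(g),\qquad R(g)=\int_0^1g''(t)^2\,dt.\tag{2}$$

The procedure of Davies and Meise (2005, Section 3.1) starts from a small common weight $\lambda^{(0)}$. We take this to be non-random, with $n^{-C}\le\lambda^{(0)}\le C/n$ for some constant $C$. At each step $\lambda_i$ is doubled if $t_i$ lies in at least one violated interval. The first adequate fit is $\hat f_n$. The factor two and the dyadic intervals are the defaults of the published version, Davies and Meise (2008).

Let $\tilde f_n$ be the adequate spline with the smallest constant weight. This weight may range over all $\lambda\ge0$ or over the values $2^k\lambda^{(0)}$; our results hold in both cases. The modified estimator $f_n^*$ is $\hat f_n$ if $R(\hat f_n)\le R(\tilde f_n)$, and $\tilde f_n$ otherwise.

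### 2.2 Previous work

The criterion (1) and its use for local tuning are due to Davies and Kovac (2001). Exact minimization of roughness under such constraints was studied by Nemirovski (1985) and by Grasmair, Li and Munk (2018). Davies, Kovac and Meise (2009) minimize the supremum norm of the second derivative. Away from the boundary they obtain the rate $(\log n/n)^{2/5}$, which is minimax for $C^2$ functions (Stone (1982)). Hotz et al. (2012) use a related iteration for images, in which only the smallest violated sets are updated.

Less is known about the doubling procedure. Davies and Meise (2005, Theorem 7.2) give the rate $(\log n/n)^{1/3}$ for $f_n^*$ and $f\in C^2$. The roughness bound in the published version leads to the exponent $11/32$. That version leaves open whether $R(\hat f_n)$ is within a constant factor of the least roughness of an adequate function. It notes that this would give $\hat f_n$ the rate $(\log n/n)^{3/8}$.

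### 2.3 Rates of convergence

Let $\mathcal F$ be the Banach space of $f\in C^2[0,1]$ with $f''(0)=f''(1)=0$. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal F$. In the setting of Section 2.1 we prove the following.

- For generic $f$, along a subsequence, $\hat f_n$ nearly interpolates almost all the data. Its roughness is then at least of order $n^4$, although $f$ itself is adequate (Theorem 6.1).
- For every $f\in C^2[0,1]$, the estimator $f_n^*$ converges uniformly at the rate $(\log n/n)^{3/8}$ (Theorem 6.2).
- For generic $f$, it converges uniformly at no rate $n^{-\alpha}$ with $\alpha>3/8$ (Theorem 6.3).

The upper bound uses a standard interpolation argument of Nemirovski's type. The main work lies in the two lower bounds.

They rest on a mismatch: the spline makes the *weighted* sum of the residuals vanish, whereas (1) tests *unweighted* sums. A tiny bump beside a jump in the weights therefore leaves a net residual. Many such bumps, each undetectable, can together violate a long interval, and they can be shaped to do so only at prescribed weights. All points of that interval are then reweighted, however well they are already fitted.

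The examples are asymptotic and say nothing about moderate sample sizes. We do not treat other families of intervals or thin plate splines, and we do not claim that the logarithmic factor in Theorem 6.2 is sharp.

## 3 Splines with given weights

### 3.1 Localization

By scaling we take $\sigma=1$. Then $\sigma_n\to1$ in probability, uniformly over signals with a common Lipschitz bound. "With high probability" means with probability tending to one. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The norms of $L^2(\nu)$ and $L^2(dt)$ are $\|\cdot\|$ and $\|\cdot\|_2$.

We represent the weights by the step function $\mu=n\lambda_i$ on $(t_{i-1},t_i]$. The procedure uses values in $\mathcal W=\{2^kn\lambda^{(0)}:k\ge0\}$, and all weights below are at most a fixed power of $n$. The local bandwidth is $\mu^{-1/4}$ (compare Silverman (1984)).

Write $Sy=S_\mu y$ for the spline fitted to $y$, and put
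$$E_J(g,\varphi)=\int_J\mu g\varphi\,d\nu+\int_Jg''\varphi''\,dt,\qquad E_J(g)=E_J(g,g),\qquad E=E_{(0,1]}.$$
The normal equations are
$$E(Sy,\varphi)=\int\mu y\varphi\,d\nu,\qquad\varphi\in H^2[0,1].\tag{3}$$
Thus $S$ reproduces linear functions and is self-adjoint in $L^2(\mu\,d\nu)$ with spectrum in $[0,1]$. Also $E(Sy)\le\int\mu y^2d\nu$. For $y\in H^2$,
$$E(y-Sy,\varphi)=\int y''\varphi''\,dt,\qquad E(y-Sy)\le R(y),\qquad R(Sy)\le R(y).\tag{4}$$

A *tile* is an interval $J$ with $|J|\ge2/n$ on which $\mu\ge|J|^{-4}$. Comparing $g$ with a tangent line shows that on a tile
$$\sup_J\big(|g|+|J||g'|\big)\le C|J|^{3/2}E_J(g)^{1/2}.\tag{5}$$

**Lemma 3.1**

*(a) If $y=0$ on $(x,1]$ and $(x,x']$ contains $k$ disjoint tiles, then $E_{(x',1]}(Sy)\le e^{-ck}E_{(x,1]}(Sy)$. The same holds to the left.*

*(b) $S_\mu y-S_{\mu'}y=S_{\mu'}\big((\mu/\mu'-1)(y-S_\mu y)\big)$.*

*(c) Let $y$ be smooth and linear near $0$ and $1$, and let $\mu\ge h^{-4}$ with $2/n\le h\le1$. Then $E(y-Sy)^{1/2}\le Ch^2\|y^{(4)}\|_2$ and $\|y-Sy\|\le Ch^4\|y^{(4)}\|_2$.*

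**Proof.** (a) We use the hole-filling argument of elliptic regularity theory. On a tile $(a,b]\subset(x,1]$ cut $g=Sy$ off smoothly to zero. Minimality and (5) give $E_{(a,1]}(g)\le CE_{(a,b]}(g)$. Hence $E_{(b,1]}(g)\le(1-1/C)E_{(a,1]}(g)$, and we iterate.

(b) Subtract the two versions of (3).

(c) For $e=y-Sy$, (4) gives $E(e)=\int y^{(4)}e\,dt$, and (5) gives $\|e\|_2\le Ch^2E(e)^{1/2}$. Finally $\|e\|\le h^2E(e)^{1/2}$. □

Suppose the weights are at least one and $y$ is polynomially bounded. Then $Sy$ is negligible beyond $\Lambda^{3/2}$ tiles from the support of $y$. A change in the weights likewise has a negligible effect beyond $\Lambda^{3/2}$ tiles. We call these two facts *localization*.

### 3.2 A jump in the weights

Fix $0<\delta\le1/100$. Choose a power of two $D$ and a weight $\mu_0=h_0^{-4}\in\mathcal W$ with
$$D\asymp n^{-1/5+5\delta},\qquad h_0\asymp n^{-1/5+3\delta},$$
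and put $h_k=2^{-k/4}h_0$.

**Lemma 3.2** *For $0\le k\le4\delta\log_2n$ there are smooth functions $u_k$, supported in $[n^{-\delta}h_k,n^\delta h_k]$ and satisfying $|u_k^{(i)}(x)|\le Cx^{-1-i}$ for $i\le2$, with the following property. Suppose $\mu\ge\mu_0$ equals $2h_j^{-4}$ on $(x_1-D,x_1]$ and $h_j^{-4}$ on $(x_1,x_1+D]$. Then $y=u_k(\cdot-x_1)$ satisfies, for every $l$,*
$$\int(y-Sy)\,d\nu=\mathbf 1\{j=k\}+O(\Lambda^{-l}).$$

**Proof.** Let $\rho=2$ on $x\le0$ and $\rho=1$ on $x>0$. Define $v$ by $v(0)=2^{-1/2}$, $v'(0)=2^{1/4}-1$ and
$$v''+\sqrt2\,v'+v-1=0\quad(x>0),\qquad v''-2^{3/4}v'+\sqrt2\,(v-\tfrac12)=0\quad(x<0).$$
Substitution shows that $v\in C^3(\mathbb R)$ and $v^{(4)}+\rho v=1$. The function $\kappa=v^{(4)}=1-\rho v$ decays exponentially in both directions. For $x>0$ it equals $\operatorname{Re}(be^{-\omega x})$, where $\omega=e^{i\pi/4}$ and $\operatorname{Re}b=1-2^{-1/2}$.

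The function $\kappa_1(s)=\frac d{ds}\kappa(e^s)$ is a Schwartz function, and
$$\int\kappa_1(s)e^{i\xi s}ds=-\tfrac12\Gamma(1+i\xi)\big(be^{\pi\xi/4}+\bar be^{-\pi\xi/4}\big).$$
This never vanishes, because $\operatorname{Re}b\ne0$.

Take a real Schwartz function $\chi$ with compactly supported Fourier transform such that $\chi(\frac j4\log2)=\mathbf 1\{j=0\}$ for $j\in\mathbb Z$. A sinc function times a band-limited Schwartz function will do. Dividing Fourier transforms, as in Wiener's Tauberian theorem, gives a real Schwartz function $P$ with
$$\int P(s)\kappa_1(s+s')\,ds=\chi(s').$$
Cut $P$ off smoothly between $|s|=\delta\Lambda-1$ and $|s|=\delta\Lambda$, and put $u_k(x)=-x^{-1}P'(\log(x/h_k))$. Integration by parts gives
$$\int u_k(x)\kappa(x/h_j)\,dx=\chi(\log(h_k/h_j))+O(\Lambda^{-l}).\tag{6}$$

By localization $g=Sy$ is negligible outside $(x_1-D,x_1+D]$. If $h_j<n^{-1/2}$, then $j\ne k$, and (4) bounds the residual by $Ch_j^2\|y''\|_2=O(n^{-1/2})$.

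Otherwise use $\varphi=h_j^4v((t-x_1)/h_j)$ in (3) and integrate by parts. With $\bar\kappa=\kappa((t-x_1)/h_j)$ we obtain, up to negligible terms,
$$\int(y-g)\,d\nu=\int y\bar\kappa\,d\nu+\int g\bar\kappa\,(dt-d\nu).$$
Replacing $d\nu$ by $dt$ costs at most $1/n$ times the total variation of the integrand. The variation of $y\bar\kappa$ is $O(n^{1/5})$. By (5), that of $g\bar\kappa$ is $O(h_j^{-1/2}\|y\|)=O(n^{1/2})$. Now apply (6). □

## 4 Signals which control the weights

### 4.1 The construction

Dyadic intervals of length $D$ are called *cells*, and those of length $2D$ *pairs*. Let $\mu^*$ equal $2\mu_0$ on the left cell of each pair and $\mu_0$ on the right cell.

A *table* consists of a partition of $(0,1]$ into $\Lambda^{O(1)}$ dyadic *blocks* $B$ with $|B|\ge n^{-1/5+10\delta}$, together with numbers $F(B,k)$, $k\ge0$, such that
$$|F(B,k)|\le\Lambda^{O(1)}|B|^{1/2},\qquad F(B,k)=0\quad\text{for }k>4\delta\log_2n.$$
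A *state* $N$ assigns to each block an integer count $0\le N(B)=O(\Lambda)$. Its weight function is $\mu_N=2^N\mu^*$, and its *score* on $I$ is
$$s_N(I)=|I|^{-1/2}\sum_BF(B,N(B))\frac{|I\cap B|}{|B|}.$$

For $I=(a,b]$ write $\psi[I]=(\psi(b)-\psi(a))/\sqrt{b-a}$. There are a power of two $l_0$ and a function $\Psi\in C_c^\infty(0,1)$ such that $\psi=\Psi'''$ satisfies, for dyadic $I$,
$$|\psi[I]|\le1.1\ \text{ always},\qquad|\psi[I]|\ge0.9\ \text{ if }|I|=l_0.\tag{7}$$
Indeed, $\sqrt{l_0}\sin(\pi x/2l_0)$ satisfies both bounds with constant one. It can be approximated in the Hölder-$\frac12$ norm by functions in $C_c^\infty(0,1)$. Its moments of orders $0,1,2$ are $O(\sqrt{l_0})$, so for small $l_0$ they can be removed with small multiples of three fixed test functions.

Given a table and a smooth $f_0$ which is linear near $0$ and $1$, put
$$f=f_0+p+\tilde p+u,\tag{8}$$
where the three perturbations are as follows.

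- On the cell $A=(x_A,x_A+D]$, let $p=\frac34\varepsilon\mu^*(A)D^{7/2}\Psi((t-x_A)/D)$.
- Let $\tilde p=n^\delta\varepsilon D^{-1/2}\sum_A\xi_A\zeta_A$. Here $\zeta_A$ is a smooth cutoff on $A$ which vanishes within $D\Lambda^{-27}$ of its ends and equals one beyond twice that distance. The numbers $|\xi_A|\le\Lambda$ are chosen in Lemma 4.3.
- On a pair with midpoint $x_1$ in the block $B$, let $u=2D\varepsilon|B|^{-1}\sum_kF(B,k)u_k(t-x_1)$.

The terms $p$ and $\tilde p$ will lead the procedure to $\mu^*$, after which $u$ makes it follow the table. Up to powers of $\Lambda$, their $C^2$ norms are at most $n^{-9\delta/2}$, $n^{-23\delta/2}$ and $n^{-3\delta}$. Hence $\|f-f_0\|_{C^2}=O(n^{-\delta})$.

### 4.2 The residuals

**Lemma 4.1** *Let $\mu=\mu_N$ and $s=s_N$, or let $\mu$ be a constant in $[(\Lambda^3/D)^4,\mu_0]$ and $s=0$. The following hold uniformly for dyadic $I$.*

*(a) If $\mu\ge\mu_0$ and $|I|\ge D$, then $[f-Sf]_I=\varepsilon s(I)+o(\varepsilon)$.*

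*(b) If $I$ lies in a cell $A$ and $I'=(I-x_A)/D$, then*
$$[f-Sf]_I=\tfrac34\varepsilon\,\frac{\mu^*(A)}{\mu(A)}\big(\psi[I']+o(1)\big)+o(\varepsilon).$$

**Proof.** Split $p$ and $\tilde p$ by cells and $u$ by pairs. By localization the residual of each part is negligible outside its own cell or pair. The only exception is that, for $\mu<\mu_0$, a part of $\tilde p$ may affect the two neighbouring cells. A residual confined to a set of constant weight has negligible integral, by (3) with $\varphi=1$.

We have $\varepsilon\mu_0\to\infty$ and $n^\delta D^{-4}\Lambda^{O(1)}=o(\mu_0)$. By Lemma 3.1(c), the residuals of $f_0$ and of each part of $\tilde p$ therefore have norm $o(\varepsilon\mu_0/\mu)$ in the constant case, and $o(\varepsilon)$ otherwise. Each part of $u$ has norm at most $\varepsilon n^{-\delta/2}\Lambda^{O(1)}$. Its residual has norm $o(\varepsilon)$ as well, since $\mu$ varies by at most a factor two on a pair.

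Part (a) now follows by summing Lemma 3.2 over the pairs in $I$.

For (b) it remains to treat the part $p_A$ of $p$. Let $h=\mu(A)^{-1/4}$ and $q=h^4p_A^{(4)}$. If $h<n^{-1/2}$, both $q$ and, by (4), the residual have norm $o(\varepsilon)$. Otherwise put $\varphi=p_A-Sp_A-q$. By (4) and (5),
$$E(\varphi)=h^{-4}\int q\varphi\,(dt-d\nu)-\int q''\varphi''\,dt\le C\|q\|_2\big(n^{-1}h^{-3}+D^{-2}\big)E(\varphi)^{1/2}.$$
So $\|\varphi1_A\|\le C\|q\|_2(1/(nh)+h^2/D^2)=o(\|q\|_2)$. Finally $[q]_I$ is a Riemann sum for the asserted main term. □

Call a cell *regular* if the weights of its neighbours are within a factor $\Lambda^{1/2}$ of its own.

**Lemma 4.2** *Let $O(\Lambda)$ non-random weight functions be given, each constant or of the form $\mu_N$. With high probability the following hold for all of them.*

*(a) For some $c=c(\tau)>0$, we have $|[Z-SZ]_I|\le(1-c)\varepsilon$ for all dyadic $I$ in regular cells, and for all dyadic $I$ if $\mu$ is constant. The same bound holds for all $[Z]_I$.*

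*(b) Let $\mu\ge(\Lambda^3/D)^4$. Consider $O(n)$ non-random sets $U$, each a union of regular cells or a dyadic interval of length at least $D/\Lambda$ in a regular cell. Then $[Z-SZ]_U=o(\varepsilon)$ uniformly. Moreover $[y-Sy]_U=o(\|y\|)$ for every $y$.*

**Proof.** We have $\int_U(y-Sy)\,d\nu=\int y\pi_U\,d\nu$ with $\pi_U=1_U-\mu S(1_U/\mu)$. So $[Z-SZ]_U$ is centred Gaussian with variance $V_U/n$, where $V_U=\|\pi_U\|^2/|U|$. For constant weights $V_U\le1$, and (a) follows from $\tau>2$ by a union bound.

Now let $\mu\ge(\Lambda^3/D)^4$, let $I$ lie in a regular cell $A$, and put $\ell=\max(\mu(A)^{-1/4},2/n)$. Then $\pi_I=(\mu/\mu(A))(1_I-S1_I)$ is negligible beyond distance $\ell\Lambda^2$ from $I$. Let $\rho_I$ be the maximum of $\mu/\mu(A)$ within that distance. Comparing $S1_I$ in (2) with zero and with a smooth cutoff of $I$ gives, up to negligible terms,
$$V_I\le\rho_I\min(1,C\ell/|I|).\tag{9}$$
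Only neighbouring functions $\pi_A$ overlap appreciably. Hence $V_U=o(1)$ for the sets in (b), which proves (b).

If $|I|\le\ell/\Lambda$, then (3) and (5) give $E(S1_I)\le C\mu(A)^2|I|^2\ell^3$. It follows that $\|\pi_I-1_I\|^2\le C\rho_I|I|^2/\ell=o(|I|)$.

Thus $V_I\le1+o(1)$ unless $|I|>\ell/\Lambda$ and $I$ is within $\ell\Lambda^2$ of an end of $A$. There are $O(\Lambda^3)$ such exceptions for each end. Those at ends of blocks number $\Lambda^{O(1)}$ and have $V_I\le2\Lambda^{1/2}$. The others number at most $n^{1/5}$ and have $V_I\le2+o(1)$ by (9). A union bound for each of the three classes proves (a). □

Note that $\psi[I']=o(1)$ if $|I|<D/\Lambda$, and that $\frac34\cdot1.1<1$. The two lemmas therefore give the following rule.

> **(R)** In a state $N$, no interval within a regular cell is violated. A dyadic union $I$ of regular cells is violated if $|s_N(I)|\ge6/5$, and is not violated if $|s_N(I)|\le0.9$.

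### 4.3 The first steps

**Lemma 4.3** *Let $b$ be non-random, supported in the middle half of one left cell, with $\|b\|=O(\varepsilon)$ and $\|b\|_{C^2}=O(1)$. The $\xi_A$ can be chosen so that, for the signal $f+b$, the procedure reaches the weights $\mu^*$ with high probability.*

**Proof.** First consider the $O(\Lambda)$ constant weights $h^{-4}\in\mathcal W$ with $h\ge D\Lambda^{-3}$. Fix an integer $k_0\ge1/\delta$ and a dyadic interval $Q$ of $2^{k_0}$ cells. Let $y$ be constant on each cell and zero outside $Q$. On the parent of $Q$, its distance from the linear functions is at least $c\|y\|$. Hence
$$\int y(y-Sy)\,d\nu=\min_g\big(\|y-g\|^2+h^4R(g)\big)\ge c\Lambda^{-12}\|y\|^2.$$
Since $\|\zeta_A-1_A\|\le\Lambda^{-13}\sqrt D$, the matrix $\big(\int_A(\zeta_{A'}-S\zeta_{A'})\,d\nu\big)_{A,A'\subset Q}$ has least singular value at least $c\Lambda^{-12}D$.

Temporarily let the $\xi_A$ be independent standard Gaussian variables, and let $r$ be the residual of $f+b$. The integrals of $r$ over the cells of $Q$ then have covariance at least $(c\Lambda^{-12}n^\delta\varepsilon\sqrt D)^2$ times the identity.

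Suppose $|[r]_I|\le3\varepsilon$ for a cell and all its ancestors up to $Q$. Then $r$ has integral $O(\varepsilon\sqrt D)$ over $k_0+1$ specified disjoint unions of cells. This has probability at most $(C\Lambda^{12}n^{-\delta})^{k_0+1}\le1/n$. We can therefore fix $|\xi_A|\le\Lambda$ so that it happens for no cell and none of these weights. By Lemma 4.2(a), all weights are doubled at each of these steps.

For the remaining constant weights up to $\mu_0$, the residual of $b$ is negligible outside its cell. By Lemma 4.2(b) it contributes $o(\varepsilon)$ on intervals of length at least $D/\Lambda$.

If $\mu\le\mu^*(A)/2$, Lemmas 4.1 and 4.2 and (7) give $|[Y-SY]_I|\ge(1.35-o(1))\varepsilon$ for all dyadic $I\subset A$ of length $l_0D$. So all weights are doubled until $\mu=\mu_0$. At that step the left cells are doubled. By the same lemmas no interval meeting a right cell is violated, so the result is $\mu^*$. □

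## 5 An example in which the noise selects the weights

### 5.1 The table

We raise the weights alternately to the left and to the right of $t=1/4$. The noisy slope fitted on the heavier side then causes short violated intervals on the lighter side. As a result the weight at $1/4$ grows faster than the surrounding weights.

Write $x=t-1/4$ and $T=\lceil\sqrt{\log\Lambda}\rceil$, so that $2^T=\Lambda^{o(1)}$. Let $L$ be the least power of two with $L\ge n^{-1/5+10\delta}$. In the coordinate $x$ put $Q_j^-=(-2^jL,0]$ and $Q_j^+=(0,2^jL]$.

The plan consists of *periods* $j=1,2,\dots$ of $11T+1$ steps. In period $j$, the interval $Q_j^\pm$ is doubled in the first $m_j^\pm$ steps, and all of $(0,1]$ is doubled in the last step. The numbers $m_j^\pm$ are chosen as follows.

1. Initially $m_j^\pm=11T$, until the weights on $Q_0^\pm$ are at least $n^{4/5}$.
2. Then come *phases* of $\lceil\sqrt\Lambda\rceil$ periods. In a phase, $m_j=10T$ on the *active* side and $m_j=6T$ on the other. The active side alternates between phases. We stop after the first phase at which $10T$ times the number of these periods reaches $(\frac15-16\delta)\log_2n$.
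3. There follows a short final phase of $\lceil(\log_2\Lambda)/(4T)\rceil$ periods, again with the active side changed.

A period in a phase thus has $6T$ steps doubling both sides, $4T$ doubling one side, $T$ doubling neither, and one global step. We call the $5T$ steps in the middle a *burst*. There are $o(\Lambda)$ periods in all, so the intervals $Q_j^\pm$ used have length $Ln^{o(1)}$.

To realize the plan, partition $0<t\le\frac12$ into the blocks $Q_0^\pm$ and $Q_j^\pm\setminus Q_{j-1}^\pm$. Partition $\frac12<t\le1$ into $\asymp\Lambda$ equal blocks $B_1,B_2,\dots$, which act as clocks. For each period $j$ put
$$\begin{aligned}
F(Q_j^\pm\setminus Q_{j-1}^\pm,\ j-1+k)&=\tfrac65|Q_j^\pm|^{1/2},&&0\le k<m_j^\pm,\\
F(B_j,\ j-1+k)&=\tfrac65|B_j|^{1/2},&&0\le k<11T,\\
F(B_j,\ j-1+11T)&=\tfrac65,
\end{aligned}$$
and let all other entries vanish.

These three blocks have count $j-1$ when period $j$ begins. In its first $11T$ steps, $B_j$ and those $Q_j^\pm$ which are to be doubled have score $6/5$. Every dyadic interval not contained in one of them has score at most $0.9$. In the last step $(0,1]$ has score $6/5$. The resulting $\mu_N$ are the *planned weights*. For them all cells are regular, except possibly the two *central cells* adjoining $x=0$.

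We add one bump, which will be used to control $\tilde f_n$. Let $w\asymp\Lambda n^{-1/5}$ be a power of two. Take a dyadic interval $I_b$ of length $w$ at the middle of a non-central left cell in $Q_0^+$. Let $b$ be a rescaled smooth bump on $I_b$ with $[b]_{I_b}=C_1\varepsilon$, where $C_1$ is a large constant. Then
$$\|b\|=O(\varepsilon),\qquad\|b\|_{C^2}=O(\Lambda^{-2}),\qquad\|b''\|_2=O(\varepsilon w^{-2})=O(n^{-1/10}).$$

As in Lemma 4.3, $b$ can affect only short intervals in its own cell. That cell is doubled at every step until its weight reaches $n^{4/5}$, and from then on $\|b-Sb\|=o(\varepsilon)$ by (4). We may therefore ignore $b$ when following the weights.

**Proposition 5.1** *For the signal $f+b$, with high probability the procedure stops at the end of the last period. Its final weights satisfy $R(S_\mu Z)\le n^{-5\delta}$. They equal a constant $h^{-4}=n^{1-16\delta+o(1)}$ on an interval of length $\Lambda^4h$ adjoining $x=0$.*

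The proof occupies the rest of this section.

### 5.2 A single burst

Let $\gamma>0$ be a small absolute constant; the constants in exponents $O(\gamma)$ are absolute. Let $\eta=\eta(\tau)>0$ be small, and put
$$\Theta=\eta2^{T/4},\qquad\mathcal J=\{\pm i2^{-k}:0\le i\le\Lambda^{30\gamma},\ 1\le2^k\le n\}.$$
Then $\Theta=\Lambda^{o(1)}$ and $\Theta/\log\Lambda\to\infty$.

We work on the event that the conclusion of Lemma 4.3 holds, and that those of Lemma 4.2 hold for the planned weights and all constants in $\mathcal W$ up to $n^2$. No weight can exceed $n^2$ in the planned number of steps. We need two further events of high probability.

For dyadic $J$ let $z_J=|J|^{-1/2}\max|\int_{J'}Z\,d\nu|$, where the maximum is over subintervals $J'$ of $J$. Lévy's inequality and a union bound give
$$z_J\le C\varepsilon\ \text{ for all }J,\qquad z_J\le n^{-1/2}\log\Lambda\ \text{ if }\operatorname{dist}(J,\mathcal J)\le4\Lambda^2|J|.\tag{10}$$

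Next let $K(u)=e^{-u/\sqrt2}(\cos(u/\sqrt2)-\sin(u/\sqrt2))$, so that $K^{(4)}=-K$, $K''(0)=1$ and $K'''(0)=0$. Let $K_\Theta$ be $K$ cut off smoothly between $\Theta/4$ and $\Theta/2$. For $\ell^{-4}\in\mathcal W\cap[n^{4/5},n^2]$ put
$$G_-(\ell)=(n/\ell)^{1/2}\int_{x\le0}ZK_\Theta(|x|/\ell)\,d\nu,$$
and define $G_+$ likewise on $x>0$. Call the weight $\ell^{-4}$ *bad* for a side if $|G_\pm(\ell)|<\Lambda^{-\gamma}$. For some constant $k_1$, with high probability on both sides,
$$\text{any }\lfloor\Lambda^{\gamma/2}\rfloor\text{ consecutive weights include fewer than }k_1\text{ bad ones.}\tag{11}$$

To see this, fix an integer $k>2/\gamma$. The variances of the $G_\pm(\ell)$ are bounded below, and their covariances are $O(\sqrt{\ell'/\ell})$ for $\ell'\le\ell$. For large $k_1$, any $k_1$ weights thus include $k$ whose covariance matrix is bounded below. These are all bad with probability $O(\Lambda^{-\gamma k})$, and there are only $O(\Lambda^{1+\gamma k/2})$ relevant $k$-tuples.

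We shall show that the following conditions hold at the start of every burst.

- **(H1)** The weights are as planned for $|x|\ge\Lambda n^{-1/5}$. In the central cells their jumps lie in $\mathcal J$, and $\mu(x)\le\Lambda^{30\gamma}\mu(x')$ whenever $\frac12\le x/x'\le2$.
- **(H2)** In each central cell, with $\ell=\mu(0\pm)^{-1/4}$, we have $\mu=\ell^{-4}$ for $|x|<\Theta\ell$, and $\mu\ge(\Theta/|x|)^4$ beyond.
- **(H3)** Let $h\le H$ be the two values of $\ell$, belonging to the *heavy* and the *light* side. Then $a:=(H/h)^{3/2}\Lambda^{-1/2}\le\Lambda^{3\gamma}$.

**Lemma 5.2** *Assume (H1)–(H3) at the start of a burst, and put $H_1=2^{-5T/4}H$. Up to the next burst, or the end of the plan, the procedure makes the planned doublings. During the burst it may also double extra intervals in the light central cell. Moreover:*

*(a) if $a\le\Lambda^{-\gamma}$, no interval in a central cell is violated;*

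*(b) every extra interval has length between $\Lambda^{-7\gamma}H$ and $\Lambda^{7\gamma}H$ and comes within $\Theta H$ of $0$;*

*(c) at each step of the burst, the points of the light side within $\eta H_1$ of $0$ are doubled all together or not at all;*

*(d) these points are doubled if $a\ge\Lambda^{2\gamma}$ and the current weight next to $0$ on the heavy side is not bad.*

**Proof.** Let the heavy side be $x\le0$. We use induction over the steps, so the assertions may be assumed for all earlier steps.

The function $f+b-f_0$ vanishes for $|x|\le D\Lambda^{-27}$. By localization and Lemma 3.1(b), its residual is the same for the actual and the planned weights, up to negligible terms. The residual of $f_0$ has norm $o(\varepsilon)$ for all weights $\mu\ge\mu_0$. So Lemma 4.1 remains valid. Lemma 4.2 remains valid outside the central cells, by localization. It remains to study the noise in those two cells.

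*Local energy bounds.* On each side let $r$ be the largest power of two not exceeding $\Theta\ell$. Cut the central cell into *pieces* at distances $r,2r,4r,\dots$ from $0$. Every other cell is also a piece. Cut each piece into equal dyadic tiles, as short as the weights at the start of the burst permit.

By (H2), each piece has at least $\Theta/4$ tiles. By (H1), (b) and (c), a tile $J$ contains at most $\Lambda^{O(\gamma)}$ jumps, and $\mu|J|^4\le\Lambda^{O(\gamma)}$ on it. Except across $0$, tile lengths in adjacent pieces differ by at most a factor $\Lambda^{O(\gamma)}$. Consequently, if $J$ and $J'$ are $d$ tiles apart, then
$$|J|/|J'|\le\Lambda^{O(\gamma)}e^{o(1)d},$$
unless $J$ is on the light side and $J'$ on the heavy side.

Put $g_J=S(Z1_J)$, so that $E(g_J)=\int_J\mu Zg_J\,d\nu$. Summation by parts between the jumps and (5) give
$$E(g_J)^{1/2}\le\Lambda^{O(\gamma)}z_J|J|^{-2}.\tag{12}$$
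In the innermost heavy piece the weight is constant, and the factor $\Lambda^{O(\gamma)}$ improves to $\Lambda^{o(1)}$.

Write $SZ=g^-+g^+$, where $g^-=S(Z1_{x\le0})$. Let $g$ denote $SZ$ on the heavy side and $g^+$ on the light side, and put $e_J=z_J+|J|^2E_J(g)^{1/2}$. Sum (12), using Lemma 3.1(a) and (10). For tiles in the central cells this gives
$$e_J\le\Lambda^{O(\gamma)}\varepsilon,\qquad e_J\le\Lambda^{O(\gamma)}n^{-1/2}\ \text{ if $J$ is within $2\Lambda^2$ tiles of }\mathcal J.\tag{13}$$

*The residual $Z-g$ causes no violation.* We claim that for dyadic $I$ in a central cell
$$|[Z-g]_I|\le(1-c)\varepsilon,\qquad[Z-g]_I=o(\varepsilon)\ \text{ if }|I|\ge D/\Lambda.\tag{14}$$
If $I$ is at least $\Lambda^2$ tiles from $\mathcal J$, localization reduces the first bound to the case of constant weights. If $I$ is closer and lies within one tile, then $[g]_I=o(\varepsilon)$ by (5) and (13).

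In all remaining cases $I$ is a union of tiles, and either comes within $\Lambda^2$ tiles of $\mathcal J$ or has length at least $D/\Lambda$. Remove the tiles whose closures meet $\mathcal J$. The others form runs of constant weight. On each run of at least three tiles take a cutoff $\zeta$ which equals one except on the two end tiles. By (3), $\int(Z-g)\zeta\,d\nu=\mu^{-1}\int g''\zeta''dt$. Hence
$$\Big|\int_I(Z-g)\,d\nu\Big|\le C\sum e_J|J|^{1/2},$$
where the sum is over the removed tiles and the end tiles of the runs.

There are at most $\Lambda^{O(\gamma)}$ such tiles in each piece, and the lengths of the pieces grow geometrically. Those within $2\Lambda^2$ tiles of $\mathcal J$ therefore contribute at most $\Lambda^{O(\gamma)}n^{-1/2}|I|^{1/2}$. Any other is an end tile of $I$ with $|I|\ge\Lambda^2|J|$, and contributes at most $\Lambda^{O(\gamma)-1}\varepsilon|I|^{1/2}$. Both amounts are $o(\varepsilon|I|^{1/2})$ for small $\gamma$. This proves (14).

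*The effect of $g^-$ on the light side.* Let $\beta$ be the slope of $g^-$ at $0$. Tiles outside the innermost heavy piece contribute there with a factor $e^{-c\Theta}$. So the improved form of (12) gives
$$|g^-(0)|+h|\beta|\le\Lambda^{o(1)}(nh)^{-1/2}.$$
On $x>0$, the function $g^-$ has the least energy for its value and slope at $0$. During the burst $\mu\le H_1^{-4}$ on $(0,H_1]$. Comparison with the tangent line, cut off on this interval, gives
$$E_{x>0}(g^-)\le C\big(g^-(0)^2H_1^{-3}+\beta^2H_1^{-1}\big)\le\Lambda^{o(1)}a^2\varepsilon^2H^{-4}.\tag{15}$$
The last bound persists until the next burst, since the weights grow only by $\Lambda^{o(1)}$.

By Lemma 3.1(a) and (5), $|g^-|\le\Lambda^{o(1)}a\varepsilon H^{-1/2}e^{-cd}$ on the $d$th tile of the light central cell. Therefore, for $I$ in that cell,
$$|[g^-]_I|\le\Lambda^{o(1)}a\varepsilon\min\big(|I|/H,\ H/|I|\big)^{1/2},$$
and $[g^-]_I=o(\varepsilon)$ if $I$ misses the innermost piece.

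In particular $[Z-SZ]_A=o(\varepsilon)$ for both central cells $A$. So (R) holds for all dyadic unions of cells, and the planned doublings take place. By (14) and Lemma 4.1, a violated interval within a central cell must lie on the light side and satisfy $|[g^-]_I|\ge c\varepsilon$. This proves (a) and (b).

For (c), Taylor's formula and (15) give
$$|g^-(x)-\beta x|\le C|\beta|x^{3/2}H_1^{-1/2}+C|g^-(0)|,\qquad0<x\le H_1.$$
Here $|g^-(0)|H^{1/2}=o(\varepsilon)$, because $H/h\le\Lambda^{1/3+2\gamma}$.

There are thus constants $C_0$ and $\eta_1$ such that $|\beta|H_1^{3/2}\ge C_0\varepsilon$ forces the violation of a dyadic interval $(0,x_1]$ with $x_1\ge\eta_1H_1$. If instead $|\beta|H_1^{3/2}<C_0\varepsilon$, and $\eta\le\eta_1$ is small enough, no subinterval of $(0,2\eta H_1]$ is violated. Since dyadic intervals are nested or disjoint, (c) follows.

*The slope.* Let $\ell^{-4}$ be the current weight next to $0$ on the heavy side. Take $\varphi=\ell^2K_\Theta(|x|/\ell)$ for $x\le0$, and continue it by its tangent line, cut off on $(0,H_1]$. By (3),
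$$E(g^-,\varphi)=n^{-1/2}\ell^{-3/2}G_-(\ell).$$
Integration by parts shows that $E_{x\le0}(g^-,\varphi)=\beta$, apart from the errors due to the cutoff and to replacing $d\nu$ by $dt$. In units of $n^{-1/2}\ell^{-3/2}$, these are $O(e^{-c\Theta})$ and $O(n^{-c})$.

We have $E_{x>0}(\varphi)\le C\ell^2/H_1$. By (15), $|E_{x>0}(g^-,\varphi)|$ is therefore at most $\Lambda^{o(1)}h/H$ in the same units. For $a\ge1$ we have $h/H\le\Lambda^{-1/3}$, and so
$$\beta=n^{-1/2}\ell^{-3/2}\big(G_-(\ell)+o(\Lambda^{-\gamma})\big).$$
Under the assumptions of (d) this gives $|\beta|H_1^{3/2}\ge\Lambda^{\gamma-o(1)}\varepsilon\ge C_0\varepsilon$. □

### 5.3 The final weights

**Proof of Proposition 5.1.** Up to the first burst all cells are regular and (R) applies. So (H1)–(H3) hold at its start. We show that they persist.

By Lemma 5.2(b) and (c), new jumps lie in $\mathcal J$, at distances between $\eta H_1$ and $2\Lambda^{7\gamma}H$ from $0$. Points $x,x'$ with $1\le x'/x\le2$ can thus be treated differently only in bursts with
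$$\tfrac12\Lambda^{-7\gamma}|x|\le H\le\Lambda^{o(1)}|x|.$$
From one burst to the next, the bandwidth at $0$ on each side falls by a factor of at least $2^{3T/2}$. These bursts therefore contain at most $(70\gamma/3+o(1))\log_2\Lambda$ steps. This proves (H1).

After a burst the light weight is constant up to distance $\eta H_1=\Theta2^{-3T/2}H$. By the start of the next burst it is at least $2^{6T}H^{-4}$ up to distance $\Theta H$. This proves (H2) on the light side, and on the heavy side (H2) is immediate.

For (H3), consider a maximal run of bursts with $a\ge\Lambda^{2\gamma}$. The same side is heavy throughout. Any burst multiplies the ratio of the heavy to the light weight by at most $2^{4T}$. By Lemma 5.2(d), a burst without a bad weight multiplies it by at most $2^{-T}$. By (11), the ratio does not increase over any $5k_1$ consecutive bursts of the run. Hence $a\le2^{O(T)}\Lambda^{2\gamma}\le\Lambda^{3\gamma}$.

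We next follow the two weights $\mu(0\pm)$. Their ratio is always at most $\Lambda^2$. Only the lighter one receives extra doublings, and only when the ratio exceeds $\Lambda^{5/4}$. In each full phase, the active side therefore becomes heavy within $O(\log\Lambda)$ steps and remains so.

There are $O(\sqrt\Lambda)$ phases, each of $o(\Lambda)$ steps. So over any $j$ consecutive periods in the phases, $\mu(0\pm)$ grow by a factor $2^{10Tj}n^{o(1)}$. The planned weights on $Q_0^\pm$ grow by $2^{8Tj}n^{o(1)}$. In particular the final values of $\mu(0\pm)$ are $\bar\mu n^{o(1)}$, where $\bar\mu=n^{1-16\delta}$.

The short final phase brings the ratio, in either direction, down to at most $\Lambda^{1+o(1)}$. Then $a\le\Lambda^{-\gamma}$. As all scores vanish in the final state, the procedure stops.

The side which was active in the last full phase has received no extra doubling for at least $c\sqrt\Lambda$ periods. By (H2), it supplies the required interval of constant weight.

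It remains to bound the roughness. By (H2), $\mu(x)$ agrees with the weight at $0$ on its side until that weight reaches $|x|^{-4}\Lambda^{o(1)}$. By Lemma 5.2(b), after $O(\log\Lambda)$ further steps $x$ receives only planned doublings. Hence the final weights satisfy
$$\mu(x)\le n^{o(1)}\min\big(\bar\mu,\ |x|^{-4}(\bar\mu x^4)^{4/5}\big),\qquad|x|\le\Lambda n^{-1/5}.$$
This region contributes at most $\bar\mu n^{o(1)}$ to $\int\mu^{5/4}dt$.

On the rest of the intervals $Q_j^\pm$ used in the plan, $\mu^{5/4}\le n^{6/5-16\delta+o(1)}$, and their length is $n^{-1/5+10\delta+o(1)}$. Elsewhere $\mu\le\mu_0n^{o(1)}$. Thus $\int\mu^{5/4}dt\le n^{1-6\delta+o(1)}$.

Finally, Lemma 3.1(a), Young's inequality, (10) and (12) give
$$R(SZ)\le C\sum_JE(g_J)\le\frac{\Lambda^{O(1)}}n\sum_J|J|^{-4}\le\frac{\Lambda^{O(1)}}n\int\mu^{5/4}dt\le n^{-5\delta}.\qquad\square$$

## 6 Asymptotics

All three theorems refer to the setting of Section 2.1. Smooth functions which are linear near $0$ and $1$ are dense in $\mathcal F$.

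### 6.1 The original procedure

**Theorem 6.1** *For generic $f\in\mathcal F$ there is a sequence of sample sizes along which*
$$\frac1n\#\big\{i:|\hat f_n(t_i)-Y(t_i)|>1/n\big\}\to0\quad\text{in probability.}$$
*Along this sequence*
$$\frac1n\sum_{i=1}^n(\hat f_n(t_i)-f(t_i))^2\ge\sigma^2-o_{\mathbb P}(1),$$
*and with high probability $R(\hat f_n)\ge c\sigma^2n^4$, although $f$ is adequate.*

**Proof.** Take $\delta=1/100$, $m=\lfloor3\delta\log_2n\rfloor$ and a power of two $M\asymp\Lambda^2$. For $1\le j\le301$, say that the dyadic intervals of length $M^{j-301}$ have *level* $j$. The blocks are the intervals of level one.

An interval $Q$ of level $j\le300$ has a position $i(Q)\in\{0,\dots,M-1\}$ within its ancestor of level $j+1$. Let $B(Q)$ be its leftmost block, and put
$$m(Q)=\min\{m,\ i(Q),\ M-1-i(Q)\}.$$
Distinct $Q$ with $m(Q)\ge1$ have distinct blocks $B(Q)$. Define
$$F(B(Q),j-1+k)=\tfrac65(-1)^{i(Q)}|Q|^{1/2},\qquad0\le k<m(Q).$$
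For one $Q$ of each level $j\le300$ with $m(Q)=m$, also put $F(B(Q),j-1+m)=\frac65$. All other entries vanish.

Use the signal (8). By Lemma 4.3 with $b=0$, the procedure reaches $\mu^*$. We claim that it then performs 300 stages of $m+1$ steps. At step $k=0,\dots,m-1$ of stage $j$ it doubles exactly the intervals $Q$ of level $j$ with $m(Q)>k$. At step $m$ it doubles all weights.

In all these states the counts of adjacent blocks differ by at most 300. So every cell is regular and (R) applies. Before stage $j$, the leftmost block of an interval of level $j$ is doubled only in the global steps. Consequently, during stage $j$, the entries belonging to higher levels have not been reached, and those belonging to lower levels have been passed.

At step $k<m$, an interval $Q$ of level $j$ thus has score $\pm6/5$ if $m(Q)>k$. Otherwise it and its subintervals have score zero. Within each interval of level $j+1$, the $Q$ with $m(Q)>k$ are consecutive, even in number and of alternating sign. So every longer dyadic interval has score at most $6/(5\sqrt2)<0.9$ in absolute value.

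At step $m$ the interval $(0,1]$ has score $6/5$. After the last stage all scores vanish and the procedure stops. This proves the claim.

A set of measure $(1-2m/M)^{300}\to1$ is doubled at every step, and its final weight is at least $n^9$. The data have an interpolant of roughness at most $Cn^4\|Y\|^2$. Comparing with it in (2) shows that $|Y(t_i)-\hat f_n(t_i)|\le Cn^{-2}\|Y\|$ on this set.

Let $O_k$ be the set of $f\in\mathcal F$ for which, for some $n\ge k$, the proportion in the theorem is below $1/k$ with probability greater than $1-1/k$. It is open, because for fixed $n$ the law of $Y$ is continuous in $f$ in total variation. It is dense by the construction above, since $f_0$ was arbitrary. Baire's theorem gives the first assertion on $\bigcap_kO_k$.

Omitting any $o(n)$ of the $Z(t_i)^2$ changes their sum by $o_{\mathbb P}(n)$, which gives the second assertion. The same argument applies to squared second differences. Together with
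$$R(g)\ge cn^3\sum_i\big(g(t_{i+1})-2g(t_i)+g(t_{i-1})\big)^2,$$
it gives the roughness bound. The adequacy of $f$ follows from Lemma 4.2(a). □

### 6.2 The modified procedure

We use the following known fact (Utreras (1983); see Davies and Meise (2008, Section 7.1)). The roughness of the natural interpolating spline is a quadratic form in the data. Its eigenvalues satisfy $\gamma_1=\gamma_2=0$ and $\gamma_i\asymp i^4/n$ for $3\le i\le n$.

If $y$ has coordinates $y_i$ in an orthonormal eigenbasis, then for a constant weight $\lambda$
$$R(Sy)=\sum_i\alpha_iy_i^2,\qquad\alpha_i=\frac{\lambda^2\gamma_i}{(\lambda+\gamma_i)^2}\le\frac\lambda4.\tag{16}$$
In particular $R(Sy)$ is non-decreasing in $\lambda$.

**Theorem 6.2** *For every $f\in C^2[0,1]$,*
$$\|f_n^*-f\|_\infty=O_{\mathbb P}\big((\log n/n)^{3/8}\big).$$

**Proof.** Take a constant weight $h^{-4}\in\mathcal W$ with $h\asymp n^{-1/5}$. Partition $(0,1]$ into equal dyadic tiles $J$ of length between $h$ and $2h$.

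Up to a linear function, $f=\sum f_J$ with $f_J''=f''1_J$. By (4), $E(f_J-Sf_J)\le Ch$. As $f_J$ is linear on each side of $J$, Lemma 3.1(a) shows that this energy decays exponentially away from $J$. Thus $e=f-Sf$ satisfies $E_J(e)\le Ch$ on every tile, and $|e|\le Ch^2$.

If a dyadic $I$ contains more than two tiles, take a cutoff $\zeta$ on $I$ which equals one except on the end tiles. By (3),
$$\int e\zeta\,d\nu=h^4\int(f-e)''\zeta''\,dt=O(h^3).$$
Hence $[e]_I=O(h^{5/2})=o(\varepsilon)$ for all dyadic $I$. By Lemma 4.2(a), $SY$ is adequate with high probability.

By (16), $\mathbb ER(SZ)\le C/(nh^5)=O(1)$. Therefore
$$R(f_n^*)\le R(\tilde f_n)\le R(SY)=O_{\mathbb P}(1).$$

Put $g=f_n^*-f$. Since $f_n^*$ is adequate, with high probability $|[g]_I|\le3\varepsilon$ for all dyadic $I$. On a dyadic interval of length $\ell$, the function $g$ is within $\ell^{3/2}R(g)^{1/2}$ of a linear function. That linear function is controlled by its means over the two halves. Thus
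$$\|g\|_\infty\le C\big(\varepsilon\ell^{-1/2}+\ell^{3/2}R(g)^{1/2}\big).$$
Take $\ell\asymp\varepsilon^{1/2}$. □

**Theorem 6.3** *For generic $f\in\mathcal F$ and every $\alpha>3/8$,*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\max_i|f_n^*(t_i)-f(t_i)|>n^{-\alpha}\Big)=1.$$

**Proof.** Fix $\delta$ and $f_0$, and let $\bar f=f+b$ be the signal of Section 5. Then $\|\bar f-f_0\|_{C^2}\to0$ and $R(\bar f-f_0)^{1/2}=O(n^{-\delta})$.

We first show that $f_n^*=\hat f_n$ with high probability. By (4) and Proposition 5.1,
$$R(\hat f_n)\le R(f_0)+O(n^{-\delta}).\tag{17}$$

Suppose that a fit $g$ with constant weight $\mu\le w^{-4}$ were adequate. Its third derivative jumps by $\mu(Y(t_i)-g(t_i))/n$ at $t_i$. Every interval with design endpoints is a union of dyadic intervals, at most two of each length.

Let $I_0,\dots,I_4$ be consecutive dyadic intervals of length $w$ with $I_2=I_b$. On their union $g'''$ then varies by at most $C\mu\varepsilon\sqrt w$. So $g$ is within $C\varepsilon w^{-1/2}$ of a cubic there.

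The functional $\Delta(y)=\sum_j(-1)^j\binom4j[y]_{I_j}$ vanishes on cubics. Hence $\Delta(g)$, $\Delta(Y-g)$ and $\Delta(Z)$ are bounded by $C\varepsilon$, with $C$ independent of $C_1$. But $\Delta(b)=6C_1\varepsilon$, while
$$\Delta(f)=O\big(w^{9/2}(1+\varepsilon\mu_0D^{-1/2})\big)=o(\varepsilon).$$
For large $C_1$ this is a contradiction.

Therefore $R(\tilde f_n)\ge R(SY)$, where $S$ now has the constant weight $\mu=w^{-4}$, that is, $\lambda=1/(nw^4)$. Expand $R(SY)$ using (16).

- By (4) and Lemma 3.1(c), the signal term is $R(S\bar f)\ge R(f_0)-O(n^{-\delta})$.
- The cross term is centred Gaussian with variance at most $\lambda R(\bar f)=O(n^{-1/5})$.
- The indices $1/w\le i\le2/w$ have $\alpha_i\asymp\lambda$. With high probability they contribute at least $c\lambda/w\asymp\Lambda^{-5}$ to the noise term.

So $R(\tilde f_n)\ge R(f_0)+c\Lambda^{-5}$ with high probability. By (17), $f_n^*=\hat f_n$.

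Let $h=n^{-1/4+4\delta+o(1)}$ be as in Proposition 5.1. Let $t_h$ be the design point nearest to distance $\Lambda^3h$ from $1/4$, on the side specified there. By localization, $\hat f_n(t_h)$ differs negligibly from $S_{h^{-4}}Y(t_h)$.

For non-random $h$ and a fixed side, the latter is a linear combination of the observations whose coefficients sum to one. By localization the coefficients are negligible beyond distance $h\Lambda^2$. It is therefore Gaussian with variance at least
$$c/(nh\Lambda^2)=n^{-3/4-4\delta-o(1)}.$$
It lies within $n^{-3/8-3\delta}$ of $\bar f(t_h)$ with probability at most $n^{-\delta+o(1)}$. A union bound over the two sides and the $O(\Lambda)$ possible values of $h$ gives
$$\mathbb P\Big(\max_i|f_n^*(t_i)-\bar f(t_i)|>n^{-3/8-3\delta}\Big)\to1.\tag{18}$$

Let $O_k$ be the set of $f\in\mathcal F$ for which, for some $n\ge k$, the maximal error exceeds $n^{-3/8-1/k}$ with probability greater than $1-1/k$. For fixed $n$ this probability is lower semicontinuous in $f$, so $O_k$ is open. It is dense by (18), since $f_0$ is arbitrary and $\delta$ can be taken arbitrarily small. The assertion holds on $\bigcap_kO_k$. □
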